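# Beyond chains: The four types of maximal ideals of strategies in turn-based Borel games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a quantitative game on a graph, a dominated strategy need not lie below an admissible one. Maximal chains of strategies have been proposed as a substitute, but a strategy need not lie below a maximal chain either. We determine what lies at the top of the dominance order on all pure strategies, in turn-based perfect-information games on finite graphs.

For any real-valued payoff function, each maximal ideal of strategies is generated by a single chain, provided the player may defer choosing an element of the chain until play is under way. For Borel payoffs, each maximal ideal has one of four cofinal types: a point, $\mathbb N$, $\mathbb N^{\mathbb N}$, or the compact subsets of $\mathbb Q$. All four occur on a graph with five vertices, and every chain lies below a maximal chain exactly when the last two are absent. This property is decidable for $\omega$-regular payoffs with finitely many values and for lim inf mean payoff, and in polynomial time for generalised safety/reachability games. In the $\omega$-regular case, synthesis against all maximal ideals is decidable too.

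## 1 Introduction

A strategy is admissible if no other strategy dominates it. Berwanger [3] showed that admissibility behaves well in win/lose games of perfect information. Every dominated strategy is dominated by an admissible one, and for $\omega$-regular objectives the admissible strategies form a regular set of trees. The first property justifies discarding dominated strategies. The second allows algorithms to reason about the remaining ones.

The first property fails as soon as there are three payoffs [5]. Basset, Jecker, Pauly, Raskin and Van den Bogaard [2] therefore proposed *maximal chains* of strategies as the rational behaviours, and asked whether every chain lies below a maximal one. They gave a sufficient condition, which holds for any countable class of strategies. They also gave a small game in which the answer is negative when all strategies are allowed, and then concentrated on finite-memory strategies in generalised safety/reachability games.

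This leaves the unrestricted theory open. What takes the place of maximal chains when they are missing? How complicated can it be? Can one recognise the games in which chains suffice?

**Our contributions.** We answer these questions for pure strategies in turn-based perfect-information games on finite graphs. The objects we study are the *maximal ideals* of the dominance order, that is, its maximal directed sets. Admissible strategies and maximal chains are special cases, and by Zorn's Lemma every chain is contained in one. In a general order, maximal ideals can be as complicated as ultrafilters. In these games they are tightly constrained.

- For any real-valued payoff function, every maximal ideal is generated by the *deferrals* of one chain, and that chain lies in no other maximal ideal (Theorem 15). A deferral follows the limit of the chain for a while and then commits to one of its elements.
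- For any real-valued payoff function, every maximal ideal is cofinally equivalent to the family of compact subsets of an explicit space (Theorem 12). For Borel payoffs only four types are then possible: $1$, $\mathbb N$, $\mathbb N^{\mathbb N}$ and $\mathcal K(\mathbb Q)$ (Theorem 13). All four occur with three $\omega$-regular payoff values (Example 14).
- Every chain lies below a maximal chain if and only if no maximal ideal maps monotonically and cofinally to $\mathbb N^{\mathbb N}$ (Theorem 16). The order behind the counterexample of [2] is thus the only obstruction.
- For $\omega$-regular payoffs with finitely many values, the maximal ideals of each type are coded by a regular set of trees. One can decide whether chains suffice, and solve synthesis against all maximal ideals (Theorem 18, Corollary 19). Both of Berwanger's properties are thereby recovered for these quantitative games.
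- For generalised safety/reachability games and lim inf mean-payoff games, a forbidden path characterises whether chains suffice. The question is decidable for both classes, and in PTime for the first (Theorems 23 and 24).

Some assumption on information is needed. For one fixed $\omega$-regular game between blind players, the existence of a maximal chain is independent of ZFC (Proposition 17).

**Related work.** The closest work is [2]. Pauly [11] continued its study of chains realised by parameterized automata, and of dominance between two such chains. Our Lemma 1(a) is the local test for dominance used in [5, 2], and Lemma 3 extends a countability argument of [2]. Assume-admissible synthesis was introduced in [6], and admissibility under imperfect information was studied in [4]. The use of tree automata follows [3].

The list of four types comes from Fremlin's classification of families of compact sets [8], which we use as a black box. Our contribution is the reduction of dominance to such families. For more on these orders see [9], and for a classification in the same spirit for Banach spaces see [1].

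## 2 Background

### 2.1 Games on finite graphs

A *game* $\mathcal G$ consists of a finite directed graph $(V,E)$ without dead ends, an initial vertex $v_0$, a partition $V=V_1\uplus V_2$, and a payoff function $p$. The *protagonist* owns $V_1$. The *antagonist*, who stands for all other players, owns $V_2$.

**Outcomes and histories.** Outcomes and histories are the infinite and finite paths from $v_0$. The function $p$ maps outcomes to reals. Only the order of payoffs matters for dominance, so we assume that $p$ is bounded.

We write $x_{\le n}=x_0\cdots x_n$. A history belongs to the owner of its last vertex. Its *successors* are its one-step extensions, and it counts as a prefix and an extension of itself. A *tree* is a prefix-closed set of words, and a *branch* is an infinite word whose prefixes all lie in the tree.

**Strategies and dominance.** Strategies are pure and may use unbounded memory. The letters $\sigma,\tau,\upsilon$ denote strategies of the protagonist, and $\pi$ a strategy of the antagonist. We write $\sigma\preceq\tau$ if $p(\mathrm{Out}(\sigma,\pi))\le p(\mathrm{Out}(\tau,\pi))$ for all $\pi$, and $\prec$ for the strict relation. The maximal strategies are called *admissible*.

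For $h$ compatible with $\sigma$, let $\mathrm{aVal}(h,\sigma)$ and $\mathrm{cVal}(h,\sigma)$ be the infimum and the supremum of $p$ over the outcomes of $\sigma$ through $h$. The subgame after $h$ is $\mathcal G_h$, and $\preceq_h$ is dominance in it. The strategy $\sigma[h\leftarrow\tau]$ plays $\tau$ on the extensions of $h$, and $\sigma$ elsewhere. A *split* of $\sigma$ and $\tau$ is a history compatible with both at which they make different moves.

**Lemma 1.**

(a) $\sigma\preceq\tau$ if and only if $\mathrm{cVal}(h,\sigma)\le\mathrm{aVal}(h,\tau)$ at every split $h$.

(b) If $\sigma\preceq\tau$ and both are compatible with $h$, then $\sigma\preceq_h\tau$. Hence $\mathrm{aVal}(h,\sigma)\le\mathrm{aVal}(h,\tau)$ and $\mathrm{cVal}(h,\sigma)\le\mathrm{cVal}(h,\tau)$.

(c) If $\sigma$ and $\tau$ are compatible with $h$, every upper bound of both is an upper bound of $\sigma[h\leftarrow\tau]$. If moreover $\sigma\preceq_h\tau$, then $\sigma\preceq\sigma[h\leftarrow\tau]$.

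*Proof.* Against a fixed $\pi$, the outcomes of $\sigma$ and $\tau$ coincide or separate at a split. Conversely, any outcome of $\sigma$ and any outcome of $\tau$ through the same split are produced by a single $\pi$. This gives (a).

For strategies compatible with $h$, whether the outcome passes through $h$ depends only on $\pi$. This gives (b). It also gives (c), since $\sigma[h\leftarrow\tau]$ has the outcome of $\tau$ if $h$ is reached, and that of $\sigma$ otherwise. ∎

**Example 2** (the *Help-me?* game [5, 2]). In each round the protagonist either stops, with payoff 1, or asks for help. The antagonist then helps, giving payoff 2, or starts a new round. Infinite play pays 0. Let $s_k$ stop after $k$ refusals. Then $s_0\prec s_1\prec\cdots$. The only admissible strategy asks forever, and it dominates no $s_k$.

### 2.2 Order theory

A nonempty subset $F$ of a quasi-order is *directed* if any two of its elements have an upper bound in $F$. Its downward closure is ${\downarrow}F$. An *ideal* is a downward closed directed set, and it is *principal* if it has a greatest element. By Zorn's Lemma, every directed set is contained in a maximal ideal. A strategy $\sigma$ is admissible exactly when ${\downarrow}\sigma$ is a maximal ideal.

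As in [2], an *increasing chain* is a strictly increasing family indexed by an ordinal. A chain $C$ is *below* a chain $C'$ if ${\downarrow}C\subseteq{\downarrow}C'$, and maximality of chains refers to this quasi-order.

**Lemma 3.** Every increasing chain $C$ of strategies is countable. It is maximal if and only if ${\downarrow}C$ is a maximal ideal.

*Proof.* Put $\mu(h,\sigma)=\mathrm{aVal}(h,\sigma)+\mathrm{cVal}(h,\sigma)$. If $\sigma_\alpha\prec\sigma_{\alpha+1}$, Lemma 1(a) gives a split $h_\alpha$ with
$$\mathrm{aVal}(h_\alpha,\sigma_\alpha)<\mathrm{cVal}(h_\alpha,\sigma_{\alpha+1}),\qquad \mathrm{cVal}(h_\alpha,\sigma_\alpha)\le\mathrm{aVal}(h_\alpha,\sigma_{\alpha+1}).$$
Choose a rational $q_\alpha$ strictly between $\mu(h_\alpha,\sigma_\alpha)$ and $\mu(h_\alpha,\sigma_{\alpha+1})$. By Lemma 1(b), the map $\alpha\mapsto(h_\alpha,q_\alpha)$ is injective.

Hence $C$ is countable and has a cofinal sequence $(\tau_k)$. If an ideal $J$ strictly contains ${\downarrow}C$, choose $\upsilon_0\in J\setminus{\downarrow}C$, and then $\upsilon_{k+1}\in J$ above $\upsilon_k$ and $\tau_k$. This yields a chain strictly above $C$. Conversely, a chain strictly above $C$ generates a strictly larger ideal. ∎

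From now on a *chain* is a weakly increasing sequence $(\tau_k)_{k\in\mathbb N}$. Maximal chains correspond to the maximal ideals that have a countable cofinal subset.

For directed sets, write $P\trianglerighteq Q$ if some monotone map $P\to Q$ has cofinal image. If this holds in both directions, we write $P\equiv Q$ and say that $P$ *has type* $Q$. We order $\mathbb N^{\mathbb N}$ pointwise. The family of compact subsets of a space $X$, ordered by inclusion, is $\mathcal K(X)$.

**Theorem 4** (Fremlin [8]). The directed sets $1$, $\mathbb N$, $\mathbb N^{\mathbb N}$, $\mathcal K(\mathbb Q)$ are strictly increasing for $\trianglelefteq$. If $X$ is a coanalytic subset of a Polish space, then $\mathcal K(X)$ has type

- $1$ if $X$ is compact;
- $\mathbb N$ if $X$ is locally compact but not compact;
- $\mathbb N^{\mathbb N}$ if $X$ is Polish but not locally compact;
- $\mathcal K(\mathbb Q)$ if $X$ is not Polish.

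Fremlin states this for Tukey maps $f:Q\to P$, which send unbounded sets to unbounded sets. In all the orders concerned, bounded sets have suprema. Thus $u\mapsto\sup\{q: f(q)\le u\}$ is monotone and cofinal, and the two formulations agree.

## 3 Maximal ideals of strategies

### 3.1 The limit of a directed set

**Definition 5.** Let $F$ be a directed set of strategies. A strategy $\sigma\in F$ *settles* $h$ if every $\tau\in F$ with $\tau\succeq\sigma$ is compatible with $h$. The *limit tree* $S$ of $F$ is the set of histories settled by some member. The set of *guarantees* at $h\in S$ is
$$D_h=\{r\in\mathbb R: r\le\mathrm{aVal}(h,\tau)\text{ for some }\tau\in F\text{ compatible with }h\}.$$
A branch $x$ of $S$ is *good* if $p(x)\ge\sup D_h$ for all its prefixes $h$, and *bad* otherwise. An arbitrary strategy $\sigma$ *concedes* at $h\in S$ if it is compatible with $h$ and $\mathrm{cVal}(h,\sigma)\in D_h$.

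The tree $S$ contains $v_0$. It contains all successors of each of its antagonist histories, and at most one successor of each of its protagonist histories. For the chain $(s_k)$ of Example 2, the limit tree is that of asking forever, and the outcome in which help never comes is bad.

**Lemma 6.** Let $\sigma\in F$.

(a) If $g$ is a prefix of $h\in S$, then $D_g\subseteq D_h$.

(b) If $\sigma$ is compatible with $h\in S$ and moves from $h$ to a history outside $S$, then $\sigma$ concedes at $h$.

(c) If $\sigma$ settles all prefixes of an outcome $x$, then $x$ is good.

(d) Every outcome of $\sigma$ is a good branch or has a prefix at which $\sigma$ concedes.

*Proof.* (a) Given $\tau\in F$ compatible with $g$, take $\upsilon\succeq\tau$ in $F$ settling $h$. Then $\mathrm{aVal}(g,\tau)\le\mathrm{aVal}(g,\upsilon)\le\mathrm{aVal}(h,\upsilon)$.

(b) Take $\upsilon\succeq\sigma$ in $F$ settling $h$. It does not settle the successor chosen by $\sigma$. So $h$ is a split of $\sigma$ and some $\tau\succeq\upsilon$ in $F$, and Lemma 1(a) applies.

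(c) Let $\tau\in F$ be compatible with a prefix $h$ of $x$, and let $\upsilon\in F$ be above $\sigma$ and $\tau$. Then $x$ is an outcome of $\upsilon$, so $p(x)\ge\mathrm{aVal}(h,\upsilon)\ge\mathrm{aVal}(h,\tau)$.

(d) If (c) does not apply, the outcome has a longest prefix settled by $\sigma$. This prefix is a split of $\sigma$ and some $\tau\succeq\sigma$ in $F$, so $\sigma$ concedes there. ∎

For an ideal $I$ and $h\in S$, let $I|h$ be the ideal of $\mathcal G_h$ generated by the members of $I$ compatible with $h$. It determines $D_h$.

**Lemma 7.** If $I$ is maximal and $h\in S$, then $I|h$ is a maximal ideal of $\mathcal G_h$.

*Proof.* Let $J\supseteq I|h$ be an ideal of $\mathcal G_h$. The strategies $\sigma[h\leftarrow\tau]$, where $\sigma\in I$ settles $h$ and $\tau\in J$, form a directed set. Its downward closure contains $I$, and hence equals $I$. Therefore $J\subseteq I|h$. ∎

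### 3.2 Deferring the choice of an index

**Definition 8.** Let $(\tau_k)$ be a chain with limit tree $S$. A strategy $\sigma$ is a *deferral* of the chain if every outcome of $\sigma$ either is a good branch of $S$, or has a prefix $h\in S$ such that $\sigma$ agrees in $\mathcal G_h$ with some $\tau_k$ compatible with $h$.

The player may thus choose $k$ in the light of the play so far. He may postpone the choice forever only if the outcome pays at least what the chain guarantees along it.

Fix a maximal ideal $I$. Until the end of Section 3.3, the notions of Definition 5 refer to $I$. Call a chain $(\tau_k)$ in $I$ *generic* if:

- **(G1)** every $h\in S$ is settled by some $\tau_k$, and every $h\notin S$ is incompatible with infinitely many $\tau_k$;
- **(G2)** whenever $\sigma\in I$ is compatible with $h\in S$, we have $\mathrm{aVal}(h,\tau_k)\ge\mathrm{aVal}(h,\sigma)$ and $\mathrm{cVal}(h,\tau_k)\ge\mathrm{cVal}(h,\sigma)$ for all large $k$.

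There are countably many histories, and every set of reals has a countable cofinal subset. These conditions therefore amount to countably many requirements, each met by a cofinal subset of $I$. So generic chains exist, above any given countable subset of $I$. A generic chain has the same limit tree, guarantees and good branches as $I$.

Fix a generic chain. For $h\in S$, let $\iota(h)$ be the least $k$ such that $\tau_k$ settles $h$ and all successors of $h$ in $S$.

A *schedule* $(P,\lambda)$ consists of a nonempty tree $P\subseteq S$ whose branches are all good, and a map $\lambda:P\to\mathbb N$ that is nondecreasing along paths and satisfies $\lambda\ge\iota$. Extend $\lambda$ to all histories by taking its value at the longest prefix in $P$, and put
$$\sigma_{P,\lambda}(h)=\tau_{\lambda(h)}(h).$$

**Lemma 9.** Let $\sigma=\sigma_{P,\lambda}$.

(a) $\sigma$ is compatible with all histories in $P$, and is a deferral of $(\tau_k)$.

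(b) If $h$ is compatible with $\sigma$, it is compatible with $\tau_{\lambda(h)}$, and
$$\mathrm{aVal}(h,\sigma)\ge\mathrm{aVal}(h,\tau_{\lambda(h)}),\qquad \mathrm{cVal}(h,\sigma)\ge\mathrm{cVal}(h,\tau_{\lambda(h)}).$$

(c) If $(P',\lambda')$ is a schedule with $P\subseteq P'$ and $\lambda\le\lambda'$ on $P$, then $\sigma\preceq\sigma_{P',\lambda'}$.

*Proof.* (a) If a protagonist history $g\in P$ has a successor in $S$, then $\sigma$ moves there, because $\lambda(g)\ge\iota(g)$. So $\sigma$ is compatible with $P$.

Take an outcome of $\sigma$ that is not a branch of $P$. Let $g$ be its longest prefix in $P$, and $h$ its next prefix. If $h\in S$, then $\sigma$ agrees with $\tau_{\lambda(g)}$ in $\mathcal G_h$. Otherwise $g$ has no successor in $S$, and $\sigma$ agrees with $\tau_{\lambda(g)}$ in $\mathcal G_g$.

(b) The strategy $\tau_{\lambda(h)}$ is compatible with the longest prefix of $h$ in $P$, and $\sigma$ follows it from there to $h$. So it is compatible with $h$.

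An outcome of $\sigma$ through $h$ is either a branch of $P$, hence good, or an outcome of some $\tau_m$ with $m\ge\lambda(h)$. In both cases it pays at least $\mathrm{aVal}(h,\tau_{\lambda(h)})$. This is the first inequality.

Now let $g$ be a split of $\tau_k$ and $\sigma$, with $k\le\lambda(g)$. Then $g$ is a split of $\tau_k$ and $\tau_{\lambda(g)}$, so
$$\mathrm{cVal}(g,\tau_k)\le\mathrm{aVal}(g,\tau_{\lambda(g)})\le\mathrm{aVal}(g,\sigma).\tag{1}$$
Take $k=\lambda(h)$. An outcome of $\tau_k$ through $h$ is an outcome of $\sigma$, or passes through such a split extending $h$. By (1), it pays at most $\mathrm{cVal}(h,\sigma)$.

(c) We have $\lambda\le\lambda'$ on all histories. Let $g$ be a split of $\sigma$ and $\sigma'=\sigma_{P',\lambda'}$. The successor chosen by $\sigma$ lies outside $P$, since $\sigma'$ is compatible with $P$. So from $g$ on, $\sigma$ has the same outcomes as $\tau_{\lambda(g)}$. Applying (1) to $\sigma'$ with $k=\lambda(g)$ gives $\mathrm{cVal}(g,\sigma)\le\mathrm{aVal}(g,\sigma')$. Conclude by Lemma 1(a). ∎

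We next encode schedules by compact sets. For $h\in S$, record the indices at which the guarantee improves:
$$N_h=\{\iota(h)\}\cup\{k>\iota(h):\mathrm{aVal}(h,\tau_k)>\mathrm{aVal}(h,\tau_{k-1})\}.$$
By (G2), every element of $D_h$ is at most $\mathrm{aVal}(h,\tau_k)$ for some $k\in N_h$. The set $N_h$ is finite exactly when $D_h$ has a maximum.

**Definition 10.** The *space of $I$* is
$$X=\{\text{good branches of }S\}\cup\{h\,k^\omega: h\in S,\ k\in N_h\}\ \subseteq\ (V\uplus\mathbb N)^\omega .$$

The ambient space carries the product of the discrete topologies. It is Polish, and its compact sets are the sets of branches of finitely branching trees.

For $K\in\mathcal K(X)$, let $P_K$ consist of $v_0$ and all histories that are prefixes of points of $K$. Every branch of $P_K$ lies in $K$, and so is good. For $h\in P_K$, let $\lambda_K(h)$ be the largest of the numbers $\iota(g)$ and the numbers $k$ with $gk^\omega\in K$, where $g$ ranges over the prefixes of $h$. By compactness there are finitely many such numbers.

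Then $(P_K,\lambda_K)$ is a schedule, and we write $\sigma_K$ for its strategy. By Lemma 9(c), the map $K\mapsto\sigma_K$ is monotone.

**Proposition 11.** For any strategy $\sigma$, the following are equivalent:

1. $\sigma\in I$.
2. Every outcome of $\sigma$ is a good branch or has a prefix at which $\sigma$ concedes.
3. $\sigma\preceq\sigma_K$ for some $K\in\mathcal K(X)$.
4. $\sigma$ lies below a deferral of $(\tau_k)$.

*Proof.* The implication 1⇒2 is Lemma 6(d).

2⇒3. Let $A$ be the set of minimal histories at which $\sigma$ concedes. For $h\in A$, choose $k_h\in N_h$ with $\mathrm{cVal}(h,\sigma)\le\mathrm{aVal}(h,\tau_{k_h})$. Consider the tree made of the histories compatible with $\sigma$ that have no proper prefix in $A$, together with the words $hk_h^n$ for $h\in A$. It is finitely branching and has no dead ends. By 2, its set $K$ of branches lies in $X$.

Both $\sigma$ and $\sigma_K$ are compatible with all histories of this tree. Against any $\pi$, they therefore have the same outcome or reach the same $h\in A$. In the second case,
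$$\mathrm{cVal}(h,\sigma)\le\mathrm{aVal}(h,\tau_{k_h})\le\mathrm{aVal}(h,\tau_{\lambda_K(h)})\le\mathrm{aVal}(h,\sigma_K).$$
Hence $\sigma\preceq\sigma_K$.

3⇒1. The strategies $\sigma_K$ form a directed set. By 1⇒3, its downward closure contains $I$. By maximality it equals $I$.

The implication 3⇒4 is Lemma 9(a).

4⇒1. It suffices to show that a deferral $\sigma$ satisfies 2. Let $x$ be an outcome of $\sigma$ that is not a good branch. It has a prefix $h\in S$ from which $\sigma$ agrees with some $\tau_k$ compatible with $h$. So $x$ is an outcome of $\tau_k$, and $\tau_k$ concedes at some prefix $g$ of $x$. By Lemma 6(a), $\tau_k$ concedes at the longer of $g$ and $h$, and so does $\sigma$. ∎

### 3.3 The four types

**Theorem 12.** For every payoff function and every maximal ideal $I$ with space $X$, we have $I\equiv\mathcal K(X)$.

*Proof.* By Proposition 11, the monotone map $K\mapsto\sigma_K$ is cofinal in $I$. For the other direction, given $\sigma\in I$, let $\kappa(\sigma)$ consist of

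- the outcomes all of whose prefixes are settled by $\sigma$, and
- the points $hk^\omega$ such that $\sigma$ settles $h$, $k\in N_h$, and $\mathrm{aVal}(h,\tau_k)\le\mathrm{aVal}(h,\sigma)$.

By Lemma 6(c), $\kappa(\sigma)\subseteq X$. For each $h$ only finitely many $k$ occur, because the values $\mathrm{aVal}(h,\tau_k)$ increase strictly along $N_h$ and satisfy (G2). Thus $\kappa(\sigma)$ is the set of branches of a finitely branching tree, and is compact. The map $\kappa$ is monotone by Lemma 1(b). It remains to show that $K\subseteq\kappa(\sigma_K)$ for every $K\in\mathcal K(X)$.

We claim that $\sigma_K$ settles every history in $P_K$. Otherwise, some $\tau\succeq\sigma_K$ in $I$ is compatible with a history $g\in P_K$ but not with a successor $g'\in P_K$ of $g$. Then $g$ is a split of $\sigma_K$ and $\tau$. For $k=\lambda_K(g)$, Lemmas 9(b) and 1(a) give
$$\mathrm{cVal}(g,\tau_k)\le\mathrm{cVal}(g,\sigma_K)\le\mathrm{aVal}(g,\tau).$$
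By Lemma 1(c), the strategy $\tau_k[g\leftarrow\tau]$ lies above $\tau_k$ and belongs to $I$. It is incompatible with $g'$. But $\tau_k$ settles $g'$, since $k\ge\iota(g)$. This contradiction proves the claim.

The good branches in $K$ therefore lie in $\kappa(\sigma_K)$. If $hk^\omega\in K$, then $k\le\lambda_K(h)$, so this point lies in $\kappa(\sigma_K)$ by the claim and Lemma 9(b). ∎

**Theorem 13.** If $p$ is Borel measurable, every maximal ideal has exactly one of the types $1$, $\mathbb N$, $\mathbb N^{\mathbb N}$ and $\mathcal K(\mathbb Q)$. In particular, every directed set of strategies is contained in a maximal ideal generated by a monotone family indexed by $\mathcal K(\mathbb Q)$.

*Proof.* The branches of $S$ form a closed set. The bad ones form the union, over $h\in S$, of the sets of branches through $h$ on which $p<\sup D_h$. So the good branches form a Borel set, and $X$ differs from it by a countable set. Apply Theorems 12 and 4. The last assertion follows because $\mathcal K(\mathbb Q)\trianglerighteq I$ in all four cases. ∎

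Type $1$ corresponds to admissible strategies, and type $\mathbb N$ to the other maximal chains.

**Example 14.** Let $Z\subseteq\{0,1\}^\omega$. Modify Example 2 so that the antagonist announces a bit with each refusal. Infinite play pays 1 if the sequence of bits lies in $Z$, and 0 otherwise. Five vertices suffice: one for the antagonist, one for each bit, and two sinks.

A strategy $\sigma_T$ is described by the possibly empty tree $T\subseteq\{0,1\}^*$ of words after which it asks. Write $[T]$ for the set of branches of $T$. By Lemma 1(a),
$$\sigma_T\preceq\sigma_{T'}\iff T\subseteq T'\text{ and }[T']\setminus[T]\subseteq Z.$$
The strategies above $\sigma_\emptyset$ thus form an ideal $I_Z=\{\sigma_T:[T]\subseteq Z\}$. It is the only maximal ideal containing $\sigma_\emptyset$.

If $Z=\emptyset$, then $I_Z$ consists of the finite trees and has type $\mathbb N$. If $Z$ is dense, then $I_Z\equiv\mathcal K(Z)$. In one direction map $\sigma_T$ to $[T]$, and in the other map a compact set to its tree of prefixes. To see that the second map is cofinal, add to $[T]$ one point of $Z$ through each minimal word outside $T$. The result is compact, and its tree contains $T$.

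By Theorem 4, all four types occur with $\omega$-regular payoffs:

| $Z$ | type of $I_Z$ |
|---|---|
| all sequences | $1$ |
| no sequence | $\mathbb N$ |
| infinitely many 1s | $\mathbb N^{\mathbb N}$ |
| finitely many 1s | $\mathcal K(\mathbb Q)$ |

In particular, no smaller type can replace $\mathcal K(\mathbb Q)$ in the last assertion of Theorem 13.

### 3.4 When chains suffice

A chain may lie in several maximal ideals. So an ideal of large type does not by itself yield a chain that is below no maximal chain. The next theorem closes this gap.

**Theorem 15.** For every payoff function and every maximal ideal $I$, there is a chain such that

1. $I$ is the downward closure of the set of its deferrals, and
2. $I$ is the only maximal ideal containing it.

*Proof.* Every generic chain satisfies 1, by Proposition 11. It therefore suffices to find a countable subset of $I$ that lies in no other maximal ideal, and to take a generic chain above it.

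*The countable set.* Fix a generic chain $(\tau_k)$. For $h\in S$, put
$$C_h=\{r: r\le\mathrm{cVal}(h,\sigma)\text{ for some }\sigma\in I\text{ compatible with }h\}.$$
Call $h$ *live* if $C_h\not\subseteq D_h$. Let $L$ be the set of good branches whose prefixes are all live. For each history $h$ and rational $q$, select a branch of $L$ through $h$ with payoff less than $q$, if there is one. Let $Y$ be the countable set of selected branches.

For each $y\in Y$ we construct $\sigma_y\in I$, having $y$ as an outcome, such that
$$\text{for every }n\text{ there is }m\ge n\text{ with }\mathrm{cVal}(y_{\le n},\sigma_y)\ge\sup C_{y_{\le m}}.\tag{2}$$
The numbers $e_n=\sup C_{y_{\le n}}$ are nonincreasing; let $e$ be their limit. Take a schedule whose tree consists of the prefixes of $y$. By (G2) and Lemma 9(b), we can choose $\lambda$ so large that its strategy $\sigma_y$ satisfies $\mathrm{cVal}(y_{\le n},\sigma_y)>e_n-2^{-n}$ for all $n$, and also $\mathrm{cVal}(y_{\le n},\sigma_y)>e$ whenever $e_n>e$.

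If $e_n>e$, then (2) holds for large $m$. If $e_n=e$, it holds for $m=n$, because $\mathrm{cVal}(y_{\le n},\sigma_y)\ge\mathrm{cVal}(y_{\le j},\sigma_y)>e-2^{-j}$ for all $j\ge n$. Being a deferral, $\sigma_y$ belongs to $I$.

*Uniqueness.* Let $I'$ be a maximal ideal containing all $\tau_k$ and all $\sigma_y$. Denote its limit tree by $S'$ and its guarantees by $D'_h$. By (G2), $D_h\subseteq D'_h$ for $h\in S\cap S'$.

**Claim A.** If $h\in S\cap S'$ is live, then $C_h\not\subseteq D'_h$.

Otherwise $I|h\subseteq I'|h$, and Lemma 7 gives equality. Then $C_h\subseteq D'_h=D_h$, a contradiction.

**Claim B.** If all proper prefixes of $h\in S$ are live, then $h\in S'$.

We use induction on the length of $h$. Let $h$ be a successor of the live history $g\in S\cap S'$. If $g$ belongs to the antagonist, then $h\in S'$. Otherwise, by Claim A and genericity, some $\tau_k$ is compatible with $h$ and has $\mathrm{cVal}(g,\tau_k)\notin D'_g$. Lemma 6(b), applied to $I'$, gives $h\in S'$.

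Now let $\sigma\in I$, and let $x$ be an outcome of $\sigma$ along which $\sigma$ never concedes for $I'$. By Claim B and induction, every prefix $h$ of $x$ that lies in $S$ also lies in $S'$, satisfies $\mathrm{cVal}(h,\sigma)\notin D'_h\supseteq D_h$, and is therefore live. So $\sigma$ never concedes for $I$ along $x$ either. By Lemma 6(d), $x\in L$. In particular $x$ is a branch of $S'$.

Suppose that $x$ is bad for $I'$, say $p(x)<r\in D'_h$ for a prefix $h$. Choose $y\in Y$ through $h$ with $p(y)<r$. By Claim B, $y$ is a branch of $S'$, and it is bad for $I'$. By Lemma 6(d), $\sigma_y$ concedes for $I'$ at some $y_{\le n}$. By (2), there is $m\ge n$ with
$$C_{y_{\le m}}\subseteq D'_{y_{\le n}}\subseteq D'_{y_{\le m}}.$$
This contradicts Claim A.

Hence every such $x$ is good for $I'$, and Proposition 11 gives $\sigma\in I'$. So $I\subseteq I'$, and $I=I'$ by maximality. ∎

**Theorem 16.** For every payoff function, the following are equivalent:

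1. Every chain is below a maximal chain.
2. Every maximal ideal has a countable cofinal subset.
3. No maximal ideal $I$ satisfies $I\trianglerighteq\mathbb N^{\mathbb N}$.

*Proof.* 1⇒2. Given $I$, take the chain from Theorem 15 and a maximal chain above it. By Lemma 3 the latter generates a maximal ideal, which must be $I$.

2⇒1. Every chain lies in a maximal ideal. A cofinal chain of that ideal is maximal by Lemma 3.

2⇒3. By diagonalisation, $\mathbb N^{\mathbb N}$ has no countable cofinal subset.

3⇒2. Let $X$ be the space of $I$. If $X$ is locally compact, then $\mathcal K(X)$ has a countable cofinal subset, and by Theorem 12 so does $I$.

Otherwise some $x\in X$ has no compact neighbourhood. Consider, for each $n$, the clopen set of points of $X$ that first differ from $x$ at position $n$. Infinitely many of these sets are non-compact; call them $X_0,X_1,\dots$. Choose an infinite closed discrete set $\{z_{j,i}:i\in\mathbb N\}$ in each $X_j$. Map a compact set $K$ to the function $j\mapsto\max(\{0\}\cup\{i:z_{j,i}\in K\})$.

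This map is monotone. It is onto, since $\{x\}\cup\{z_{j,f(j)}:j\in\mathbb N\}$ is compact for every $f$. Thus $I\equiv\mathcal K(X)\trianglerighteq\mathbb N^{\mathbb N}$, contrary to 3. ∎

We say that *chains suffice* in a game if these conditions hold. For Borel payoffs, this means that only the types $1$ and $\mathbb N$ occur.

### 3.5 Blind players

Suppose that the protagonist and the antagonist write down sets $A,B\subseteq\mathbb N$ bit by bit, neither seeing the other's moves. The payoff is 1 if $A$ is infinite and $A\subseteq^*B$ (that is, $A\setminus B$ is finite), and 0 otherwise. This condition is $\omega$-regular.

**Proposition 17.** In this blind game, the continuum hypothesis implies that every strategy is below a maximal chain. If ZFC is consistent, it is also consistent that there is no maximal chain.

*Proof.* The finite sets are the least strategies. For infinite sets, $A\preceq A'$ if and only if $A'\subseteq^*A$. Here chains are again indexed by arbitrary ordinals.

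A chain $(A_\alpha)$ of infinite sets is maximal if and only if the filter $\{B:A_\alpha\subseteq^*B\text{ for some }\alpha\}$ is an ultrafilter. Indeed, a strictly larger chain generates a strictly larger filter. Conversely, if the filter contains neither $B$ nor its complement, then the sets $A_\alpha\cap B$ yield a strictly larger chain.

Under the continuum hypothesis, every infinite set starts a $\subseteq^*$-decreasing sequence of length $\omega_1$ that decides each subset of $\mathbb N$ in turn, as in [14]. On the other hand, a nonprincipal ultrafilter is not countably generated. If it is generated by a chain, that chain has uncountable cofinality, so the ultrafilter is a P-point. Shelah proved it consistent that there are no P-points [16]. ∎

## 4 Algorithmic properties

### 4.1 Games with $\omega$-regular payoffs

A payoff function is *$\omega$-regular* if it has finitely many values and each set $p^{-1}(r)$ is given by an $\omega$-automaton.

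We use two theorems of Rabin [12, 13]. The monadic second-order (MSO) theory of the tree of histories of a finite graph is decidable. Moreover, every satisfiable MSO formula over this tree has a regular solution, which can be computed.

Consider first-order formulas whose variables range over strategies of either player and over maximal ideals. The atomic formulas are $\sigma\preceq\tau$, $\sigma\in I$, "$I$ has type $Q$" for each of the four types, and $\mathrm{Out}(\sigma,\pi)\in\Omega$ for $\omega$-regular $\Omega$.

**Theorem 18.** For $\omega$-regular payoffs, the maximal ideals of each type are coded by an effectively MSO-definable set of finite labellings of the tree of histories. Truth of the first-order sentences above is decidable.

*Proof.* Strategies and outcomes are coded by sets of histories. The conditions $x\in\Omega$, $p(x)=r$, $\sigma\preceq\tau$, $\mathrm{aVal}(h,\sigma)\ge r$ and $\mathrm{cVal}(h,\sigma)\le r$ are then MSO-definable.

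Let $S$ be a tree of histories and $d$ a labelling of $S$ by payoff values. Let $J(S,d)$ be the set of strategies $\sigma$ such that every outcome $x$ of $\sigma$ either

- is a branch of $S$ with $p(x)\ge d(h)$ for all its prefixes $h$, or
- has a prefix $h\in S$ with $\mathrm{cVal}(h,\sigma)\le d(h)$.

Membership in $J(S,d)$ is MSO-definable. By Proposition 11, every maximal ideal equals $J(S,d)$, where $S$ is its limit tree and $d(h)=\max D_h$.

Call $(S,d)$ a *code* if $J(S,d)$ is an ideal with limit tree $S$ and maximal guarantees $d$, and no ideal of the form $J(S',d')$ strictly contains it. This is an MSO condition. Every ideal extends to a maximal one, and all maximal ideals have this form, so codes correspond bijectively to maximal ideals.

It remains to define the types. Let $B$ be the set of bad branches. All sets $N_h$ are finite, so $X\cup B$ is compact, and $X$ is dense in it. Hence $X$ is compact if and only if $B$ is empty, locally compact if and only if $B$ is closed, and Polish if and only if $B$ is $F_\sigma$.

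The first two conditions are plainly MSO-definable. For the third, a set of outcomes is $F_\sigma$ exactly when, for some set $W$ of histories, it consists of the outcomes with finitely many prefixes in $W$ [10]. So every first-order formula translates into MSO. ∎

For synthesis, regard the protagonist as a rational environment. Say that $\pi$ *ensures $\Omega$ against $I$* if there is $\sigma\in I$ such that $\mathrm{Out}(\tau,\pi)\in\Omega$ for all $\tau\succeq\sigma$ in $I$.

**Corollary 19.** For $\omega$-regular payoffs, one can compute which types occur, and decide

1. whether chains suffice;
2. whether every strategy is below a maximal chain;
3. given an $\omega$-regular $\Omega$, whether some $\pi$ ensures $\Omega$ against every maximal ideal.

In 3, a finite-memory $\pi$ can be computed whenever some $\pi$ exists.

*Proof.* Each question is a sentence covered by Theorem 18. A regular solution for $\pi$ is a finite-memory strategy. ∎

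Requirement 3 is stronger than winning against all admissible strategies. In Example 2, take the specification "the protagonist never stops". Always refusing ensures it against the admissible strategy, but not against the ideal generated by $(s_k)$.

### 4.2 Generalised safety/reachability and mean-payoff games

In a *generalised safety/reachability game* [2], some vertices are sinks carrying integer payoffs, and an outcome that avoids them pays 0. In a *mean-payoff game*, edges have rational weights and $p$ is the lim inf of the average weight.

In both classes $p$ is prefix-independent, so $\mathcal G_h$ depends only on the last vertex of $h$. Let $R$ be the set of possible payoffs in the first class, and the set of means of simple cycles in the second. From each vertex $v$ there is a largest payoff $a(v)$ that the protagonist can guarantee. It is computable and belongs to $R$; for mean payoff see [7]. For $t\in R$, define:

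- $W_t=\{v:a(v)\ge t\}$;
- $\mathrm{Force}_t$, the set of vertices from which the protagonist can force the payoff to be exactly $t$;
- $c(v)$, the largest payoff of a path from $v$;
- $c_t(v)$, the largest payoff of a path from $v$ inside $W_t$, or $-\infty$ if there is no such path.

**Lemma 20.** The sets $\mathrm{Force}_t$ are computable. Suppose that, for every $\varepsilon>0$, the protagonist can confine the payoff from $u$ to $[s-\varepsilon,s]$. Then $u\in\mathrm{Force}_t$, where $t$ is the least element of $R$ with $t\ge s$.

*Proof.* In the first class there are finitely many payoffs, so $s=t$ and $u\in\mathrm{Force}_t$. Forcing a given payoff is a reachability or safety objective.

For mean payoff, the condition $p=t$ is a conjunction of non-strict rational lower bounds on a lim inf average and on a lim sup average. By [15], games with such objectives are decidable, and when the protagonist cannot win, the antagonist has a memoryless winning strategy.

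Fix any memoryless strategy of the antagonist. The payoffs still possible from $u$ form a finite union of closed intervals with endpoints in $R$. Each reachable strongly connected component with a cycle contributes the interval between its least and greatest cycle means. This union meets every $[s-\varepsilon,s]$, so it contains $s$, and hence $t$. Thus no memoryless strategy prevents $p=t$. ∎

An *exit* of a path $x$ at position $m$ is a vertex $w\ne x_{m+1}$ such that $x_m\in V_2$ and $(x_m,w)\in E$. Exits at different positions count as different.

**Lemma 21.** In a game of either class, let $I$ be a maximal ideal and let $h\in S$ end in $v$.

(a) If $\mathrm{cVal}(h,\sigma)\le a(v)$ for all $\sigma\in I$ compatible with $h$, then $I|h$ is principal.

(b) $I|h$ is principal if and only if no bad branch passes through $h$.

(c) Let $x$ be a branch of $S$ such that no $I|x_{\le n}$ is principal. Let $\sigma_0\in I$, and let $n$ satisfy $p(x)\le a(x_n)$. Then there are an exit $w$ at some position $m\ge n$ and a strategy $\tau\succeq\sigma_0$ in $I$, compatible with $x_{\le m}w$, such that $\mathrm{cVal}(x_{\le m}w,\tau)>a(x_n)$.

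*Proof.* (a) A strategy guaranteeing $a(v)$ is an upper bound of $I|h$. By Lemma 7 it generates $I|h$.

(b) Suppose that $\sigma\in I$ is compatible with $h$ and is greatest in $I|h$. Let $g\in S$ extend $h$, and let $\tau$ settle $g$. Then $\tau[h\leftarrow\sigma]$ belongs to $I$ and lies above $\tau$, so $\sigma$ is compatible with $g$. Moreover $\mathrm{aVal}(g,\sigma)=\max D_g$. Hence every branch of $S$ through $h$ is an outcome of $\sigma$, and is good.

Conversely, suppose that all branches of $S$ through $h$ are good. Call $g\in S$ an *end* if it has no successor in $S$. By Lemma 6(b) and part (a), $I|g$ has a greatest element for every end $g$. Let $\sigma^*$ follow $S$ from $h$, and play that greatest element after each end. Then $\mathrm{aVal}(g,\sigma^*)\ge\sup D_g$ for all $g\in S$ extending $h$.

Let $\sigma\in I$ be compatible with $h$. A split of $\sigma$ and $\sigma^*$ in $\mathcal G_h$ either extends an end, or is a history at which $\sigma$ leaves $S$ and so concedes. In both cases the inequality of Lemma 1(a) holds. Thus $\sigma^*$ bounds $I|h$, and by Lemma 7 it generates it.

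(c) For any $n$, part (a) gives $\sigma\succeq\sigma_0$ in $I$ with an outcome $z$ through $x_{\le n}$ such that $p(z)>a(x_n)$. One of three cases holds:

- $z=x$;
- $z$ leaves $x$ by an exit;
- $\sigma$ leaves $S$ at some $x_{\le j}$ with $j\ge n$, so that $p(z)\in D_{x_{\le j}}$ and $a(x_j)>a(x_n)$.

If $x$ had no exit from position $n$ on, the protagonist could force $x$ from there, and all three cases would be impossible. So $x$ has infinitely many exits.

Now assume $p(x)\le a(x_n)$, which excludes the first case. In the second, take $\tau=\sigma$. In the third, choose an exit after position $j$, and take $\tau\succeq\sigma$ in $I$ that is compatible with it and has $\mathrm{aVal}(x_{\le j},\tau)\ge p(z)$. ∎

The following definition isolates the mechanism of Example 2. A vertex $v$ is *waiting* if there are $t\in R$ and a path $y$ from $v$ such that:

- **(W1)** $p(y)<t$, $y_n\in W_t$ for almost all $n$, and $y_n\in\mathrm{Force}_t$ for infinitely many $n$;
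- **(W2)** for all $n$, there is an exit $w$ at a position $\ge n$ with $c(w)>a(y_n)$;
- **(W3)** for almost all $n$, there is an exit $w$ at a position $\ge n$ with $c_t(w)>a(y_n)$.

**Lemma 22.** The game from $v$ has a non-principal maximal ideal if and only if $v$ is waiting.

*Proof.* (⇒) By Lemma 21(b), such an ideal $I$ has a bad branch $y$, and no $I|y_{\le n}$ is principal. Let $s=\sup\bigcup_nD_{y_{\le n}}$, so that $p(y)<s$. Let $t$ be the least element of $R$ with $t\ge s$. Choose $s'<s$ larger than $p(y)$ and than all elements of $R$ below $s$.

Some $\sigma_0\in I$ settles a prefix $h$ of $y$ and has $\mathrm{aVal}(h,\sigma_0)\ge s'$. Every $\tau\succeq\sigma_0$ in $I$ guarantees $s'$ from $h$, so its outcomes through $h$ remain in $W_t$ from there on. In particular $y$ eventually remains in $W_t$.

For large $n$ we thus have $p(y)<t\le a(y_n)$, and Lemma 21(c) gives (W3). It also gives (W2) whenever $p(y)\le a(y_n)$. For the other $n$, any late exit works, since it lies in $W_t$ and $t>p(y)>a(y_n)$.

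Finally, let $0<\varepsilon<s-s'$. For all large $n$, some $\sigma\in I$ is compatible with $y_{\le n}$ and guarantees $s-\varepsilon>p(y)$ from there. It must leave $y$, and it concedes where it does so. From that vertex it confines the payoff to $[s-\varepsilon,s]$. Since $V$ is finite, one vertex serves for arbitrarily small $\varepsilon$ and at arbitrarily late positions. Lemma 20 completes (W1).

(⇐) Choose $N$ such that $y_n\in W_t$ and the condition in (W3) holds for all $n\ge N$. Choose $N'>N$ beyond a witness of (W2) for each $n<N$.

After an exit $w$ before position $N'$, use a strategy with cooperative value $c(w)$. A later exit $w$ lies in $W_t$. From it, follow a best path inside $W_t$, and switch to a worst-case optimal strategy if the antagonist deviates. This guarantees $t$ and has cooperative value at least $c_t(w)$.

Let $n_0<n_1<\cdots$ be the positions beyond $N'$ at which $y$ is in $\mathrm{Force}_t$. Let $\sigma_k$ follow $y$ up to position $n_k$, treating exits as above, and then force the payoff $t$. The strategies $\sigma_k$ and $\sigma_{k+1}$ differ only from $y_{\le n_k}$ on, where the first pays exactly $t$ and the second at least $t$. So $(\sigma_k)$ is a chain.

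For each $n$ and all large $k$, we have $\mathrm{cVal}(y_{\le n},\sigma_k)>a(y_n)$. By Lemma 1(a), an upper bound of the chain would therefore have $y$ as an outcome. It would also guarantee $t>p(y)$ from $y_{\le n_0}$, which is impossible. Hence any maximal ideal containing the chain is non-principal. ∎

**Theorem 23.** In a generalised safety/reachability game or a mean-payoff game, chains fail to suffice if and only if there is an outcome $x$ such that:

- **(X1)** infinitely many exits of $x$ are waiting vertices;
- **(X2)** for every $n$ with $p(x)\le a(x_n)$, there is an exit $w$ at a position $\ge n$ with $c(w)>a(x_n)$.

*Proof.* (⇒) By Theorems 16 and 12, the space $X$ of some maximal ideal $I$ is not locally compact. The points $hk^\omega$ are isolated, so some good branch $x$ has no compact neighbourhood.

Suppose that no bad branch passes through some prefix $h$ of $x$. By Lemma 21(b), $I|g$ is principal for all $g\in S$ extending $h$, so all these $N_g$ are finite. The points of $X$ through $h$ then form a compact neighbourhood of $x$, a contradiction.

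So bad branches pass through all prefixes of $x$. Lemma 21(b) and (c) give (X2). These bad branches leave $x$ by exits, which are waiting by Lemmas 21(b), 7 and 22. This gives (X1).

(⇐) We first reserve exits witnessing (X2), while leaving infinitely many waiting exits unreserved. Let $\alpha$ be the largest value taken infinitely often by $a(x_n)$. Reserve a witness for each of the finitely many $n$ with $a(x_n)>\alpha$ that needs one. If $p(x)>\alpha$, no more are needed. Otherwise infinitely many exits have $c(w)>\alpha$, and any infinite set of them serves all remaining $n$. We choose this set so as to miss infinitely many waiting exits.

Let $h_0,h_1,\dots$ be the histories ending in unreserved waiting exits. By Lemma 22, each $\mathcal G_{h_j}$ has a non-principal maximal ideal $I_j$. Let $F$ be the set of strategies that follow $x$, play some member of $I_j$ after each $h_j$, and play a fixed strategy with cooperative value $c(w)$ after each other exit $w$. The set $F$ is directed; let $I\supseteq F$ be a maximal ideal.

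Each $\sigma\in F$ has $\mathrm{cVal}(x_{\le n},\sigma)>a(x_n)$ for all $n$. So every strategy above $\sigma$ has $x$ as an outcome, and $\sigma$ settles every $h_j$. Then $I|h_j\supseteq I_j$, and equality follows from the maximality of $I_j$.

Suppose that $(\upsilon_j)$ is cofinal in $I$. We may take each $\upsilon_j$ above a member of $F$. For each $j$, choose a member of $I_j$ that is not below $\upsilon_j$ in $\mathcal G_{h_j}$. These choices define a member of $F$ that is below no $\upsilon_j$, a contradiction. By Theorem 16, chains do not suffice. ∎

In Example 2 the initial vertex is waiting, but no outcome satisfies (X1). The counterexample of [2] puts an antagonist vertex with a self-loop in front of that game. The outcome that stays in this loop satisfies both (X1) and (X2).

**Theorem 24.** Whether chains suffice is decidable in PTime for generalised safety/reachability games, and decidable for mean-payoff games.

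*Proof.* Consider the condition "for all $n$ there is an exit $w$ at a position $\ge n$ with $f(w)>a(x_n)$", where $f$ is $c$ or $c_t$. A Büchi automaton with at most $|V|+1$ states checks it while reading edges. It stores the largest value $a(x_n)$ not yet exceeded, clears it when an exit exceeds it, and accepts if it clears infinitely often. For "almost all $n$", the automaton guesses when to start.

For (X2), try each $q\in a(V)\cup\{-\infty\}$. Require $p(x)>q$, and let the automaton ignore the positions with $a(x_n)\le q$.

So finding the waiting vertices, and then testing Theorem 23, takes polynomially many queries of one form. Each asks whether a polynomial-size Büchi automaton accepts a path that satisfies one strict bound on $p$.

In a generalised safety/reachability game, the paths in question have infinitely many exits. They therefore avoid the sinks and pay 0, so each query is an emptiness test. The data $a$, $c$, $c_t$ and $\mathrm{Force}_t$ come from attractor and reachability computations. The total time is polynomial.

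In a mean-payoff game, $c$ and $c_t$ are maxima of reachable cycle means, and $\mathrm{Force}_t$ is computable by Lemma 20. Form the product of the automaton and the graph. An accepted path with $p<t$ (respectively $p>q$) exists if and only if some reachable strongly connected component contains both an accepting state and a cycle of mean less than $t$ (respectively greater than $q$). For sufficiency, repeat that cycle ever more often between visits to the accepting state. For necessity, the payoff of a path lies between the extreme cycle means of the component in which it ends. ∎

## 5 Conclusions and outlook

In turn-based perfect-information games on finite graphs, the chains of [2] describe every maximal ideal of pure strategies, once the index may be chosen during play. For Borel payoffs this adds exactly two cofinal types to those of admissible strategies and maximal chains. For $\omega$-regular payoffs, the resulting notion of rationality is regular and supports synthesis, with no restriction on memory.

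We have not determined the complexity of the problems in Corollary 19, or of the mean-payoff case of Theorem 24. We also do not know which types occur for randomised strategies or in concurrent games. Between perfect information and the blind game of Proposition 17, it remains to find which information structures still admit a finite list of types.

## References

1. A. Avilés, G. Plebanek, J. Rodríguez. Tukey classification of some ideals in $\omega$ and the lattices of weakly compact sets in Banach spaces. arXiv:1406.5526.
2. N. Basset, I. Jecker, A. Pauly, J.-F. Raskin, M. Van den Bogaard. Beyond admissibility: Dominance between chains of strategies. CSL 2018. arXiv:1805.11608.
3. D. Berwanger. Admissibility in infinite games. STACS 2007.
4. R. Brenguier, A. Pauly, J.-F. Raskin, O. Sankur. Admissibility in games with imperfect information. CONCUR 2017.
5. R. Brenguier, G. A. Pérez, J.-F. Raskin, O. Sankur. Admissibility in quantitative graph games. FSTTCS 2016. arXiv:1611.08677.
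6. R. Brenguier, J.-F. Raskin, O. Sankur. Assume-admissible synthesis. *Acta Informatica* 54, 2017.
7. A. Ehrenfeucht, J. Mycielski. Positional strategies for mean payoff games. *International Journal of Game Theory* 8, 1979.
8. D. H. Fremlin. Families of compact sets and Tukey's ordering. *Atti Sem. Mat. Fis. Univ. Modena* 39, 1991.
9. P. Gartside, A. Mamatelashvili. The Tukey order on compact subsets of separable metric spaces. *Journal of Symbolic Logic* 81, 2016.
10. L. H. Landweber. Decision problems for $\omega$-automata. *Mathematical Systems Theory* 3, 1969.
11. A. Pauly. Parameterized games and parameterized automata. arXiv:1809.03093.
12. M. O. Rabin. Decidability of second-order theories and automata on infinite trees. *Transactions of the AMS* 141, 1969.
13. M. O. Rabin. *Automata on Infinite Objects and Church's Problem.* AMS, 1972.
14. W. Rudin. Homogeneity problems in the theory of Čech compactifications. *Duke Mathematical Journal* 23, 1956.
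15. Y. Velner, K. Chatterjee, L. Doyen, T. A. Henzinger, A. Rabinovich, J.-F. Raskin. The complexity of multi-mean-payoff and multi-energy games. *Information and Computation* 241, 2015. arXiv:1209.3234.
16. E. L. Wimmers. The Shelah P-point independence theorem. *Israel Journal of Mathematics* 43, 1982.
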